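\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Rh}{\mathcal{R}^{\mathrm{hinge}}}
\newcommand{\Rhs}{\mathcal{R}^{\mathrm{hinge}*}}
\newcommand{\lh}{\ell^{\mathrm{hinge}}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\tf}{\tilde f}
\newcommand{\td}{\tilde d}
\newcommand{\tr}{\tilde r}
\newcommand{\tpi}{\tilde\pi}
\newcommand{\tPi}{\widetilde\Pi}
\newcommand{\Flat}{\mathrm{flat}}
\newcommand{\casc}{\mathrm{casc}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Calibration by Rounding for Adaptive Inference in Classification}
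\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cascade passes each input along $T$ increasingly costly classifiers until a
deferral rule decides to stop. For $K$-class problems, Liu, Regol, Valkanas,
Rebeschini and Coates introduced a hinge loss that trains the whole cascade at
once, and bounded the excess cost-sensitive zero-one risk by $2^{T-1}(K-1)$
times the excess hinge risk. Their proof solves and compares two dynamic
programs. We give a one-page proof of this bound that uses only linearity of
expectation. Each soft component is a convex combination of its rounded version
and another admissible component, and the excess hinge risk splits in the same
proportions. Discarding the second term, which is nonnegative, bounds the price
of rounding. No optimal solution has to be identified, so the conditional
independence assumption of the original theorem can also be removed. The
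argument covers single-stage routers as well.
\end{abstract}

\section{Introduction}

Adaptive inference saves computation by reserving expensive classifiers for the
inputs that need them. The choice is made by a router. A \emph{flat} router
chooses once, before any classifier is run. A \emph{cascade} router visits the
classifiers in order and may stop at each of them. \citet{liu2026} proposed
hinge losses for training the classifiers together with either kind of router,
and proved that both losses are Bayes-consistent with a linear calibration bound.

Their main technical result is the bound for the cascade. Its apparent
difficulty is that the best decision at one stage depends on all later stages.
The original proof, which to our knowledge is the only earlier one, resolves this
dependence explicitly. It expresses both risks through value functions, finds
the optimal policy for each, relates the two optimal value functions, and
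carries a decomposition of the excess risk back through the stages. This takes
seven lemmas, five backward inductions, a result of \citet{tarigan2008} on
hinge minimizers, and a conditional independence assumption.

We show that a single property of the optimal risk is enough: \emph{no
admissible predictor has a smaller one}. Suppose that the risk of a predictor is
$\lambda$ times the risk of its rounded version plus $1-\lambda$ times the risk
of some admissible predictor. Then rounding multiplies the excess risk by at
most $1/\lambda$. We exhibit such a splitting with $\lambda=1/2$ for each
deferral rule, and with $\lambda=1/K$ for all the classifiers simultaneously.

\subsection{Main Contributions}

\begin{itemize}
\item We give a short, self-contained proof of the flat and cascade calibration
bounds of \citet{liu2026}, with the same constants
(Theorems~\ref{thm:flat} and~\ref{thm:casc}). It rests on one elementary
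identity for the hinge loss (Lemma~\ref{lem:split}), and involves no
conditional risks, value functions or Bayes-optimal solutions.
Appendix~\ref{app:main} contains the entire argument.

\item We obtain the cascade bound for \emph{every} data distribution. The
original statement assumes that, given the base feature, the newest feature
makes the earlier ones irrelevant to the label.

\item Changing one weight in the proof recovers the improved bound of
\citet{liu2026} for decisive deferral rules (Proposition~\ref{prop:margin}). We
also observe that their lower-bound instance for the cascade shows the flat
constant to be optimal (Proposition~\ref{prop:LB}).
\end{itemize}

\subsection{Related Work}

The sum-to-zero hinge loss and the code vectors in \eqref{eq:code} below are
due to \citet{lee2004}. For a single classifier, a calibration bound with
constant $K-1$ appears in \citet[Theorem~1]{mroueh2012}, and \citet{tan2020}
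give regret bounds for all losses with the same generalized entropy as the
zero-one loss. The last step of our proof uses the fact that the hinge loss is
a multiple of the target loss on the code vectors, a viewpoint that
\citet{finocchiaro2024} develop into a general theory of embeddings. For
sequential problems, \citet{regol2025} prove Bayes consistency for two jointly
trained classifiers, and \citet{laha2025} characterize the consistent
nonnegative product-form surrogates for dynamic treatment regimes.

The closest work is \citet{liu2026}, from which we take the models, the losses
and the form of the bounds. They too obtain a factor of $2$ per stage from the
fact that a thresholded decision has soft probability at least $1/2$. They use
this fact inside a Bellman recursion, whereas we use it to construct a second
admissible router. Rounding a fractional solution one piece at a time is a
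classical device, familiar from the method of conditional expectations and from
pipage rounding \citep{ageev2004}. Those methods choose the better direction at
each step. Here the direction is prescribed by the decoder, and we bound its cost.

\subsection{Notation}

Throughout, $T,K\ge2$, $[n]=\{1,\dots,n\}$, $a_{i:j}=(a_i,\dots,a_j)$ and
$[x]_+=\max(x,0)$. The probability simplex in $\mathbb{R}^T$ is $\Delta^{T-1}$,
with vertices $e_1,\dots,e_T$, and $\Sc=\{v\in\mathbb{R}^K:\sum_kv_k=0\}$ is the
space of score vectors. All functions, including tie-breaking rules, are measurable.

\section{Multi-Model Classification}

Let $(X,Z_{1:T},Y)\sim P$, where $X$ is a base feature, $Z_t$ is the extra
feature of the $t$-th classifier, and $Y\in[K]$ is the label. The history at
stage $t$ is $H_t=(X,Z_{1:t})$. A \emph{hard predictor} $\pi=(f,r)$ consists of
classifiers $f=f_{1:T}$, with $f_t(x,z_t)\in[K]$, and a router $r$ of one of two types.

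\subsection{Flat and Cascade Routing Models}

\begin{definition}[Flat router]
A flat router selects an index $r(x)\in[T]$ from the base feature.
\end{definition}

\begin{definition}[Cascade router]
A cascade router is a tuple of deferral rules $d_t(h_t)\in\{0,1\}$, $t\in[T]$,
with $d_T\equiv0$. It selects the index $r=\min\{t:d_t(h_t)=0\}$.
\end{definition}

We use the letter $r$ both for a router and for the index it selects. The two
classes of hard predictors are $\Pi_\Flat$ and $\Pi_\casc$.

\subsection{The Target Loss}

Predicting with the $t$-th classifier costs $c_t\ge0$; in a cascade, $c_t$ is
the total cost of the first $t$ stages. The target, or $0$-$1$-$c$, risk is
\begin{equation}
\Risk(f,r)=\E\big[\Ind\{f_r(X,Z_r)\ne Y\}+c_r\big].
\end{equation}

\section{Main Results}

A \emph{soft predictor} $\tpi=(\tf,\tr)$ consists of score functions
$\tf_t(x,z_t)\in\Sc$ and a soft router, which assigns exit weights
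$\tr_1,\dots,\tr_T\ge0$ in the manner specified below for each model. Its hinge risk is
\begin{equation}\label{eq:hinge}
\begin{split}
\Rh(\tf,\tr)&=\E\bigg[\sum_{t=1}^T\tr_t\,\lh\big(\tf_t(X,Z_t),Y;c_t\big)\bigg],\\
\text{where}\quad
\lh(v,y;c)&=\sum_{k\ne y}\Big[v_k+\tfrac1{K-1}\Big]_++\tfrac K{K-1}\,c\,.
\end{split}
\end{equation}
It is decoded to a hard predictor $\varphi(\tpi)=(f,r)$ by taking
$f_t(x,z_t)\in\argmax_k[\tf_t(x,z_t)]_k$ and rounding the router. In either
model, $\Risk^*$ is the infimum of $\Risk$ over hard predictors and $\Rhs$ is
the infimum of $\Rh$ over soft predictors. \citet{liu2026} write these as
minima; we do not need them to be attained.

\subsection{Calibration for the Flat Model}

In the class $\tPi_\Flat$, the exit weights form a vector
$\tr(x)\in\Delta^{T-1}$, which is rounded to $r(x)\in\argmax_t\tr_t(x)$.

\begin{theorem}[Linear calibration, flat model]\label{thm:flat}
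For every distribution $P$, all costs $c_{1:T}\ge0$ and every $\tpi\in\tPi_\Flat$,
\[
\Risk\big(\varphi(\tpi)\big)-\Risk^*_\Flat\le T(K-1)\big(\Rh(\tpi)-\Rhs_\Flat\big).
\]
\end{theorem}

\subsection{Calibration for the Cascade}

In the class $\tPi_\casc$, the router is a tuple of soft deferral rules
$\td_t(h_t)\in[0,1]$ with $\td_T\equiv0$. They are rounded to
$d_t=\Ind\{\td_t\ge\frac12\}$, and their exit weights are
\begin{equation}\label{eq:weights}
\tr_t=\big(1-\td_t(h_t)\big)\prod_{\tau<t}\td_\tau(h_\tau).
\end{equation}

\begin{theorem}[Linear calibration, cascade]\label{thm:casc}
For every distribution $P$, all costs $c_{1:T}\ge0$ and every $\tpi\in\tPi_\casc$,
\[
\Risk\big(\varphi(\tpi)\big)-\Risk^*_\casc\le 2^{T-1}(K-1)\big(\Rh(\tpi)-\Rhs_\casc\big).
\]
\end{theorem}

Both hinge losses are therefore Bayes-consistent. The two theorems are proved
together in Appendix~\ref{app:main}, in three steps that account for the three
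factors in
\[
2^{T-1}(K-1)=
\underbrace{2^{T-1}}_{\text{round the router}}\cdot
\underbrace{K}_{\text{round the scores}}\cdot
\underbrace{\tfrac{K-1}{K}}_{\text{pass to the target risk}}.
\]

\citet{liu2026} state Theorem~\ref{thm:casc} under the assumption that
$Y\perp Z_{1:t-1}\mid(X,Z_t)$ for all $t$, which lets them identify the optimal
classifiers without reference to the router. Removing it is useful already for
their synthetic experiment (their Appendix~D.1). There the features are
independent and $\Pr(Y=2\mid X,Z_2,Z_3)$ is strictly increasing in $Z_2$, so the
assumption fails at $t=3$, while Theorem~\ref{thm:casc} applies.
Appendix~\ref{app:constants} discusses the sharpness of the constants.

\section{Conclusion}

The calibration bounds for flat and cascade routing follow from splitting a
soft predictor into its rounding and an admissible residual. Each residual
depends on the same inputs as the function it replaces, which is why the way
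information accumulates across stages plays no role.

One limitation is that the residuals must belong to the class over which the
hinge risk is minimized. This is automatic for the classes of all measurable
predictors considered here and by \citet{liu2026}, but it can fail for a fixed
network architecture. We also do not treat their separate result on
prediction-powered correction of a trained router.

\clearpage
\appendix

\section{Proofs for the Flat and Cascade Models}\label{app:main}

\subsection{Splitting the Hinge Loss}

For a label $j\in[K]$, define the code vector $u(j)\in\Sc$ by
\begin{equation}\label{eq:code}
u(j)_j=1,\qquad u(j)_k=-\tfrac1{K-1}\quad\text{for }k\ne j.
\end{equation}
Substituting it into \eqref{eq:hinge} gives
\begin{equation}\label{eq:codeloss}
\lh\big(u(j),y;c\big)=\tfrac K{K-1}\big(\Ind\{j\ne y\}+c\big).
\end{equation}

\begin{lemma}[Splitting off the predicted label]\label{lem:split}
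Let $v\in\Sc$ and $j\in\argmax_kv_k$, and define $v'\in\Sc$ by
$v=\frac1Ku(j)+\frac{K-1}Kv'$. Then, for all $y$ and $c$,
\[
\lh(v,y;c)=\tfrac1K\,\lh\big(u(j),y;c\big)+\tfrac{K-1}K\,\lh(v',y;c).
\]
\end{lemma}

\begin{proof}
For each $k\in[K]$,
\[
v_k+\tfrac1{K-1}
=\tfrac1K\Big(u(j)_k+\tfrac1{K-1}\Big)+\tfrac{K-1}K\Big(v'_k+\tfrac1{K-1}\Big).
\]
If $k\ne j$, the first summand on the right is zero. If $k=j$, the summands are
$\frac1{K-1}$ and $v_j$, and $v_j\ge0$ because it is the largest of $K$ numbers
with sum zero. In both cases the positive part of the sum is the sum of the
positive parts. Now sum over $k\ne y$ and add $\frac K{K-1}c$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:flat} and~\ref{thm:casc}}\label{app:proof}

\begin{proof}
Fix either model, and write $\Ex=\Rh-\Rhs$ for the excess hinge risk. The
infimum $\Rhs$ is finite, as constant scores have finite risk, and by its definition
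\begin{equation}\label{eq:nonneg}
\Ex(\tpi)\ge0\quad\text{for every soft predictor }\tpi.
\end{equation}
All losses are nonnegative, so the identities below remain valid when a risk is
infinite. We regard a hard router $r$ as the soft router with
$\tr(x)=e_{r(x)}$ in the flat model, and with $\td_t=d_t$ in the cascade. In
both cases its exit weights are $\Ind\{r=t\}$.

Let $\tpi=(\tf,\tr)$ and $\varphi(\tpi)=(f,r)$. Put $M=T$ in the flat model and
$M=2^{T-1}$ in the cascade.

\medskip\noindent\textbf{Step 1. Rounding the router:} We claim that
\begin{equation}\label{eq:step1}
\Ex(\tf,r)\le M\,\Ex(\tf,\tr).
\end{equation}
In the flat model, define $\tr'$ by $\tr=\frac1Te_r+\frac{T-1}T\tr'$. The
largest entry of $\tr(x)$ is at least $\frac1T$, so $\tr'(x)\in\Delta^{T-1}$.
The risk \eqref{eq:hinge} is linear in the exit weights, and hence by \eqref{eq:nonneg},
\[
\Ex(\tf,\tr)=\tfrac1T\,\Ex(\tf,r)+\tfrac{T-1}T\,\Ex(\tf,\tr')\ge\tfrac1T\,\Ex(\tf,r).
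\]

In the cascade, fix $t<T$ and write $\td_t=\frac12d_t+\frac12\td'_t$, where
\[
\td'_t=2\td_t-\Ind\{\td_t\ge\tfrac12\}.
\]
This is a function of $h_t$ with values in $[0,1]$, so it is a soft deferral
rule. Let $\tpi[g]$ denote $\tpi$ with its $t$-th deferral rule replaced by
$g$. With the other rules held fixed, every exit weight \eqref{eq:weights} is
affine in $\td_t$. Hence, by \eqref{eq:hinge} and \eqref{eq:nonneg},
\begin{equation}\label{eq:half}
\Ex(\tpi)=\tfrac12\,\Ex\big(\tpi[d_t]\big)+\tfrac12\,\Ex\big(\tpi[\td'_t]\big)
\ge\tfrac12\,\Ex\big(\tpi[d_t]\big).
\end{equation}
Thus rounding one deferral rule of any soft cascade at most doubles $\Ex$.
Rounding the $T-1$ rules in turn gives \eqref{eq:step1}.

\medskip\noindent\textbf{Step 2. Rounding the scores:}
Write $u(f)$ for the score functions $u(f_t(x,z_t))$, $t\in[T]$, and define
$\tf'$ by $\tf=\frac1Ku(f)+\frac{K-1}K\tf'$. Each $\tf'_t$ is an $\Sc$-valued
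function of $(x,z_t)$, so $(\tf',r)$ is a soft predictor. Applying
Lemma~\ref{lem:split} to each of the $T$ terms of the risk \eqref{eq:hinge},
and then \eqref{eq:nonneg}, gives
\begin{equation}\label{eq:step2}
\Ex(\tf,r)=\tfrac1K\,\Ex\big(u(f),r\big)+\tfrac{K-1}K\,\Ex(\tf',r)
\ge\tfrac1K\,\Ex\big(u(f),r\big).
\end{equation}

\medskip\noindent\textbf{Step 3. Passing to the target risk:}
By \eqref{eq:codeloss}, every hard predictor $(g,q)$ satisfies
$\Risk(g,q)=\frac{K-1}K\Rh(u(g),q)$. In particular,
$\Risk^*\ge\frac{K-1}K\Rhs$. Therefore
\[
\Risk(f,r)-\Risk^*
\le\tfrac{K-1}K\,\Ex\big(u(f),r\big)
\stackrel{\text{(i)}}{\le}(K-1)\,\Ex(\tf,r)
\stackrel{\text{(ii)}}{\le}M(K-1)\,\Ex(\tf,\tr),
\]
where (i) is \eqref{eq:step2} and (ii) is \eqref{eq:step1}.
\end{proof}

\section{The Calibration Constants}\label{app:constants}

The two results in this appendix are complements, and are not used above.

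\subsection{Lower Bound}

The cascade case of the next proposition, and the instance used to prove it,
are due to \citet{liu2026}.

\begin{proposition}[Lower bound]\label{prop:LB}
For all $T,K\ge2$, neither the constant in Theorem~\ref{thm:flat} nor the
constant in Theorem~\ref{thm:casc} can be decreased.
\end{proposition}

\begin{proof}
Take constant features, zero costs, and $Y$ uniform on $[K-1]$. Then
$\Risk^*=\frac{K-2}{K-1}$. For every $v\in\Sc$,
\[
\E\,\lh(v,Y;0)=\sum_k\Pr(Y\ne k)\Big[v_k+\tfrac1{K-1}\Big]_+
\ge\tfrac{K-2}{K-1}\cdot\tfrac K{K-1},
\]
with equality at $v=u(1)$. The exit weights sum to one, so $\Rhs=1-(K-1)^{-2}$.

Let $\tf_t=u(1)$ for $t<T$ and $\tf_T=s\,u(K)$, where $0<s\le1$. For $y<K$,
\[
\lh(\tf_T,y;0)=(K-2)\tfrac{1-s}{K-1}+s+\tfrac1{K-1}=1+\tfrac s{K-1}.
\]
Suppose that the soft router has $\tr_T=w$ and is rounded to $r=T$. The decoded
predictor outputs the label $K$, so its excess target risk is $\frac1{K-1}$,
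while the excess hinge risk is $w\,\frac{1+s(K-1)}{(K-1)^2}$. Their ratio tends
to $(K-1)/w$ as $s\to0$. In the cascade, $\td_{1:T-1}\equiv\frac12$ gives $r=T$
and $w=2^{-(T-1)}$. In the flat model, let $w$ decrease to $\frac1T$ and spread
the remaining weight evenly over $[T-1]$.
\end{proof}

\subsection{An Upper Bound for Decisive Deferral Rules}

\citet{liu2026} prove the following bound for equal margins $m_t$, under their
conditional independence assumption.

\begin{proposition}[Calibration with margins]\label{prop:margin}
Let $P$ be arbitrary and $m_1,\dots,m_{T-1}\in[0,\frac12]$. If
$\tpi\in\tPi_\casc$ satisfies $|\td_t(H_t)-\frac12|\ge m_t$ almost surely for
each $t<T$, then
\[
\Risk\big(\varphi(\tpi)\big)-\Risk^*_\casc
\le(K-1)\bigg(\prod_{t=1}^{T-1}\frac2{1+2m_t}\bigg)\big(\Rh(\tpi)-\Rhs_\casc\big).
\]
\end{proposition}

\begin{proof}
Redefine $\td_t$ to equal $d_t$ on the null set where its margin condition
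fails; this changes neither risk. Put $\lambda_t=\frac12+m_t$. If
$\lambda_t=1$, then $\td_t=d_t$ and no rounding is needed. Otherwise, define
$\td'_t$ by $\td_t=\lambda_td_t+(1-\lambda_t)\td'_t$. We have
$\td_t\in[\lambda_t,1]$ where $d_t=1$ and $\td_t\in[0,1-\lambda_t]$ where
$d_t=0$, so $\td'_t$ takes values in $[0,1]$. Thus \eqref{eq:half} holds with
weights $\lambda_t$ and $1-\lambda_t$, and \eqref{eq:step1} holds with
$M=\prod_{t<T}\lambda_t^{-1}$. Steps~2 and~3 of Appendix~\ref{app:proof} then
give the claim.
\end{proof}

\end{document}
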